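# Partial Learning in Noetherian Matroids: A Null Class of Oracles of Full Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gao, Stephan, Wu and Yamamoto found uncountably many oracles $A$ for which a learner without oracle partially learns all $A$-recursive sets, and with them the closed sets of every Noetherian $A$-r.e. matroid. Here the size of this class of oracles is determined on the scale of recursive gauges. The class is Lebesgue null, but for every recursive, nondecreasing and unbounded $h$ it is not $\sigma$-finite for the Hausdorff measure with weights $h(n)2^{-n}$. In particular it has Hausdorff dimension 1. The same holds for the oracles $A$ such that the closed sets of every Noetherian $A$-r.e. matroid are confidently partially learnable. For the first class, "recursive" cannot be weakened to "$K'$-recursive"; the case of $K$-recursive $h$ is left open.

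## 1 Introduction

The starting point of this work is a theorem of Gao, Stephan, Wu and Yamamoto [3]. Continuing studies of Stephan and Ventsov [14] and of Harizanov and Stephan [6], they considered learners which have no access to an oracle $A$, although their hypotheses are programs which may query $A$. For reliable partial learning they obtained complete answers. The closed sets of every Noetherian $A$-r.e. matroid are learnable iff $A\le_T K$, and the class of all $A$-recursive sets is learnable iff $A\le_T K$ and $A$ is low$_2$ [3, Theorems 19 and 21]. Only countably many oracles meet these conditions. Their result on confident partial learning of Noetherian matroids also assumes $A\le_T K$ [3, Corollary 14].

For plain partial learning, however, they found uncountably many suitable oracles [3, Theorem 23 and Corollary 24]. These oracles have hyperimmune-free degree and hence form a class of Hausdorff dimension 0 (Remark 11). The question treated below is how far "uncountably many" can be improved.

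(a) The main result is that the suitable oracles come as close to positive Lebesgue measure as a recursive gauge can express. For every recursive, nondecreasing and unbounded $h$ there is a probability measure which gives weight $o(h(n)2^{-n})$ to the strings of length $n$ and has the following two properties. A single recursive learner partially learns all $A$-recursive sets for almost every $A$. Furthermore, for almost every $A$, the closed sets of each Noetherian $A$-r.e. matroid are *confidently* partially learnable. So reliability confines the oracles to a countable class, while confidence leaves a class of dimension 1.

(b) In the other direction, the suitable oracles form a null and meagre class, so $h$ has to be unbounded. Moreover, if all $A$-recursive sets are partially learnable then $A$ is not Martin-Löf random relative to $K$. Consequently (a) fails for some $K'$-recursive $h$.

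Later work on partial learning, such as [2, 4], compares its variants for recursive functions and r.e. languages. The results closest to (a) come from recursion theory. Marks, Rossegger and Slaman [10, Theorem 3.5] proved that every locally countable Borel quasi-order on Cantor space has a closed antichain of positive measure for any gauge lying strictly above that of Lebesgue measure. The recent preprint [1] shows that the sets of minimal degree have Hausdorff dimension 1. Neither statement yields a learner. A learner sees only some set computed by the oracle, and Theorem 7 shows that all these sets must be isolated by *uniformly $K$-recursive* trees.

The main task is therefore a construction, recursive in $K$, which separates the nonrecursive outputs of different oracles while losing only a constant factor at each step. Its division into large and small sets of extensions follows the tradition of bushy tree forcing [5, 7] and of Miller's forcing for dimension [12]. The proof that outputs of positive probability are recursive adapts the classical argument for Lebesgue measure [9].

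**Definition 1 (Metakides and Nerode [11]).** A matroid $(\mathbb N,\Phi)$ is a closure operator $\Phi$ of finite character which has the exchange property: $a\in\Phi(S\cup\{b\})-\Phi(S)$ implies $b\in\Phi(S\cup\{a\})$. It is $A$-r.e. iff the relation $a\in\Phi(D)$, for finite $D$, is $A$-r.e. The class of its $A$-r.e. closed sets is denoted by $C^A_\Phi$. The matroid is Noetherian iff every closed set is finitely generated.

**Remark 2.** A Noetherian matroid has a finite dimension $c$, and a strictly ascending chain of closed sets has at most $c+1$ members. If the matroid is also $A$-r.e. then the sets $\Phi(D)$ are uniformly $A$-recursive [3, Remark 2]. Indeed, for a fixed basis $I$, one has $a\notin\Phi(D)$ iff some $E$ with $c-1$ elements satisfies $D\subseteq\Phi(E)$ and $I\subseteq\Phi(E\cup\{a\})$.

Sets are identified with infinite binary sequences. The prefix of $X$ of length $n$ is $X{\upharpoonright}n$, the prefix relation is $\preceq$, and $[\sigma]$ is the class of sets extending $\sigma$. For a measure $\mu$, the expression $\mu(\sigma)$ abbreviates $\mu([\sigma])$. Trees are binary and branches are infinite.

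**Definition 3.** A *gauge* is a nondecreasing function $h:\mathbb N\to\mathbb N-\{0\}$. For a class $\mathcal S$ of sets let
$$\mathcal H_h(\mathcal S)=\sup_m\ \inf\Big\{\sum_i h(|\sigma_i|)\,2^{-|\sigma_i|}:\ \mathcal S\subseteq\bigcup_i[\sigma_i]\text{ and all }|\sigma_i|\ge m\Big\}.$$

For bounded $h$ this is a constant multiple of outer Lebesgue measure. If $\mathcal H_h(\mathcal S)>0$ for $h(n)=n+1$, then $\mathcal S$ has Hausdorff dimension 1.

## 2 Learnability

A text for $L$ is an infinite sequence of numbers and pause symbols in which exactly the members of $L$ occur. The *canonical text* has $x$ at position $x$ if $x\in L$, and a pause there otherwise. A learner is a recursive function from finite sequences of data to indices. These are interpreted in the standard numbering $W^A_0,W^A_1,\ldots$ of the $A$-r.e. sets.

**Definition 4 (see [3, 13]).** A learner *partially learns* a class iff, on every text for a member $L$ of the class, it outputs exactly one index $e$ infinitely often and $W^A_e=L$. It is *confident* iff it outputs exactly one index infinitely often on every text whatsoever. Three classes of oracles are considered:

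- $A\in\mathcal P$ iff the class of all $A$-recursive sets is partially learnable;
- $A\in\mathcal N$ iff $C^A_\Phi$ is partially learnable for every Noetherian $A$-r.e. matroid;
- $A\in\mathcal C$ iff $C^A_\Phi$ is confidently partially learnable for every Noetherian $A$-r.e. matroid.

By Remark 2, $\mathcal P\cup\mathcal C\subseteq\mathcal N$.

For a binary string $\rho$, let $\Gamma_e(\rho)$ be the longest binary string $\tau$ with $|\tau|\le|\rho|$ such that, for all $x<|\tau|$, the $e$-th oracle machine with oracle $\rho$ computes $\tau(x)$ within $|\rho|$ steps. Let $\Gamma_e(X)$ be the finite or infinite union of the strings $\Gamma_e(X{\upharpoonright}t)$. The $A$-recursive sets are the infinite sequences of the form $\Gamma_e(A)$. Put $R_j=\Gamma_j(0^\infty)$, so that the infinite $R_j$ are the recursive sets.

The first proposition is the padding argument of Osherson, Stob and Weinstein [13], which is also used in [3, Theorem 23].

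**Proposition 5.** *Let $P(T,e)$ be a $\Sigma^0_3$ predicate of a text $T$ and a number $e$. There is a learner which, whenever $P(T,e)$ holds for some $e$, outputs on $T$ exactly one index infinitely often, and this index is a padded copy of such an $e$.*

**Proof.** There is a decidable relation "$\langle e,k\rangle$ fires at time $t$", depending on the first $t$ data, such that $P(T,e)$ holds iff some $\langle e,k\rangle$ fires infinitely often. Let $p$ be recursive and one-one with $W^X_{p(e,j,r)}=W^X_e$ for all $X$. At time $t$ the learner takes the least $j=\langle e,k\rangle\le t$ which fires. It outputs $p(e,j+1,r)$, where $r$ counts the earlier firings of numbers below $j$. If there is no such $j$, it outputs $p(0,0,t)$.

For the least $j$ which fires infinitely often, $r$ is eventually constant. For every larger $j$ it tends to infinity. ∎

**Definition 6.** An *isolating family* for $A$ consists of uniformly $K$-recursive trees $S_0,S_1,\ldots$ and a recursive function $d$ such that

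- every $A$-recursive set is a branch of some $S_k$;
- every $A$-recursive branch of $S_k$ equals $W^A_{d(k)}$.

The family is *bounded* for $A$ iff there is a $K'$-recursive function $b$ such that every infinite $\Gamma_e(A)$ is a branch of one of $S_0,\ldots,S_{b(e)}$.

The trees may have many branches which are not $A$-recursive. The necessity part of the next theorem adapts the domination argument of [3, Theorem 21].

**Theorem 7.** *$A\in\mathcal P$ iff $A$ has an isolating family. The learner obtained from a family depends only on the family.*

**Proof.** The range of a text $T$ fails to be a branch of $S_k$ iff some string outside $S_k$ is a prefix of that range. This is a $\Sigma^0_2$ predicate of $T$ and $k$. Hence Proposition 5 applies to the predicate "there is a $k$ with $d(k)=e$ such that range$(T)$ is a branch of $S_k$". The resulting learner partially learns all $A$-recursive sets.

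Conversely, let $M$ partially learn all $A$-recursive sets. Write $M[\sigma]$ for its hypothesis on the part of a canonical text determined by the binary string $\sigma$. For all $\sigma$ and $e$ there is a $\tau\succeq\sigma$ with $M[\eta]\ne e$ for all $\eta\succeq\tau$. Otherwise one could extend $\sigma0$ and $\sigma1$ to two recursive sets on whose canonical texts $M$ outputs $e$ infinitely often.

Thus $K$ can find a proper extension $\tau_\sigma$ of $\sigma$ such that $M[\eta]>|\sigma|$ for all $\eta\succeq\tau_\sigma$. Let $\tau_{\sigma,t}$ be a recursive approximation to $\tau_\sigma$ by proper extensions of $\sigma$. Take a nondecreasing $g\le_T K$ such that, whenever $|\sigma|\le n$, all $\tau_{\sigma,t}$ have length at most $g(n)$ and $\tau_{\sigma,t}=\tau_\sigma$ for $t\ge g(n)$.

Suppose that a nondecreasing $f\le_T A$ satisfies $f(n)\ge g(g(n))$ for infinitely many $n>0$. Starting from the empty string, let $\sigma_{j+1}=\tau_{\sigma_j,f(|\sigma_j|)}$. For such an $n$, the first $j$ with $|\sigma_j|\ge n$ satisfies $|\sigma_j|\le g(n)$. Therefore $f(|\sigma_j|)\ge g(|\sigma_j|)$, so $\sigma_{j+1}=\tau_{\sigma_j}$ and all later hypotheses exceed $n$. Then $M$ outputs no index infinitely often on the canonical text of the $A$-recursive set $\bigcup_j\sigma_j$, a contradiction. So $g\circ g$ dominates all nondecreasing $A$-recursive functions.

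Now put $\sigma$ into $S_{\langle e,c\rangle}$ iff, for every $n\le|\sigma|$ with $g(g(n))+c\le|\sigma|$, at least $n$ prefixes $\eta$ of $\sigma{\upharpoonright}(g(g(n))+c)$ satisfy $M[\eta]=e$. Let $d(\langle e,c\rangle)=e$. On the canonical text of every branch, $M$ outputs $e$ infinitely often, so an $A$-recursive branch equals $W^A_e$. For an $A$-recursive set, the time at which $M$ outputs its recurring index for the $n$-th time is an $A$-recursive function of $n$. By domination, the set is a branch of one of the trees. ∎

**Theorem 8.** *If $A$ has a bounded isolating family then $A\in\mathcal C$.*

**Proof.** Let $(\mathbb N,\Phi)$ be a Noetherian $A$-r.e. matroid of dimension $c$. By Remark 2 there is a recursive map $D\mapsto i(D)$ with $\Gamma_{i(D)}(A)=\Phi(D)$. So $\Phi(D)$ is a branch of the tree $U_D=S_0\cup\ldots\cup S_{b(i(D))}$.

Call a string $\alpha$ a *refutation* iff there are $0=n_0<n_1<\ldots<n_{c+1}=|\alpha|$ such that
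$$\alpha{\upharpoonright}n_{j+1}\notin U_{D_j}\ \text{ for all } j\le c,\qquad\text{where } D_j=\{x<n_j:\alpha(x)=1\}.$$
The refutations form a $K'$-recursive set. If a set $L$ is a branch of no $S_k$, then the $n_j$ can be chosen one after the other, so some prefix of $L$ is a refutation.

A closed set $L$ has no such prefix. For otherwise $\Phi(D_j)\subseteq L$, and these two sets differ below $n_{j+1}$. This gives $\Phi(D_j)\subsetneq\Phi(D_{j+1})$ for all $j\le c$, a chain of $c+2$ closed sets.

Apply Proposition 5 to the following $\Sigma^0_3$ predicate: either range$(T)$ is a branch of some $S_k$ with $d(k)=e$, or $e=0$ and a prefix of range$(T)$ is a refutation. For every text some $e$ satisfies it, so the learner is confident. For a text of a closed set only the first alternative can hold, and then $e$ is correct. ∎

## 3 Upper Bounds on the Classes of Oracles

The first bound needs only a matroid of dimension 2.

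**Theorem 9.** *The class $\mathcal N$ is Lebesgue null and meagre.*

**Proof.** For a learner $M$ and an index $e$, let $\mathcal Z_{M,e}$ consist of those $X$ such that $M$ outputs $e$ infinitely often on the canonical text of $X$, but not on that of any $X\cup\{a\}$ with $a\notin X$. For coinfinite $A$, the sets $A$, $A\cup\{a\}$ with $a\notin A$, and $\mathbb N$ are the closed sets of a Noetherian $A$-r.e. matroid [3, Remark 2]. So every coinfinite member of $\mathcal N$ belongs to one of the countably many Borel classes $\mathcal Z_{M,e}$.

No two members of $\mathcal Z_{M,e}$ differ at exactly one place. If the class were not null or not meagre, then in some $[\sigma]$ it would have relative measure above $1/2$ or be comeagre. In either case it would meet its image under the map which flips the bit at position $|\sigma|$, which is impossible. ∎

**Theorem 10.** *No member of $\mathcal P$ is Martin-Löf random relative to $K$. There is an unbounded $K'$-recursive gauge $h$ with $\mathcal H_h(\mathcal P)=0$.*

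**Proof.** Kučera's theorem [8], relativised to $K$, says that a $\Pi^0_1(K)$ class of positive Lebesgue measure contains a tail of every set which is Martin-Löf random relative to $K$. Suppose that $A\in\mathcal P$ is such a set. By Theorem 7, $A$ is the only $A$-recursive branch of some $K$-recursive tree. The branches of this tree have positive measure, as $A$ is random relative to $K$. Apply Kučera's theorem to $A$ with its first bit deleted. Then a proper tail of $A$ is a branch and hence equals $A$. So $A$ is periodic, a contradiction.

Let the prefix-free sets $V_0,V_1,\ldots$ form a universal Martin-Löf test relative to $K$. Each $V_j$ covers $\mathcal P$ and consists of strings of length at least $j$. Put $a_n=2^{-n}\sum_j|V_j\cap\{0,1\}^n|$, so that $\sum_na_n\le2$. The tails of this series are uniformly left-r.e. in $K$. Hence $K'$ computes $n_0<n_1<\ldots$ with $\sum_{n\ge n_i}a_n\le2^{-i}$. For $h(n)=1+|\{i:n_i\le n\}|$ the sum $\sum_nh(n)a_n$ is finite. So the $h$-weights of the covers $V_j$ tend to 0. ∎

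**Remark 11.** The sets of hyperimmune-free degree, which include the oracles used for [3, Theorem 23], have Hausdorff dimension 0. The argument goes back to Miller's observation that functions which are diagonally nonrecursive relative to $K$ have hyperimmune degree; compare [7].

List the strings of length $n^2$ as $\tau_{n,0},\tau_{n,1},\ldots$. Let $x_{n,0}=n$, and let $x_{n,i+1}$ be $x_{n,i}+1$ plus the running time of $\varphi_n(x_{n,i})$. The relation $x=x_{n,i}$ is decidable. Call $\tau_{n,i}$ bad iff $x_{n,i}$ is defined and $\varphi_n(x_{n,i})$ is not. At most one string of length $n^2$ is bad, so the sets with infinitely many bad prefixes have dimension 0.

If $A{\upharpoonright}n^2$ is not bad for any $n\ge n_0$, then
$$f(x)=1+\max\big(\{0\}\cup\{\varphi_n(x):n_0\le n\le x\ \wedge\ \exists i\,[\tau_{n,i}\preceq A\wedge x=x_{n,i}]\}\big)$$
is total and $A$-recursive. Every recursive function has an index $n\ge n_0$, so none of them majorises $f$.

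## 4 A Measure Which Separates the Outputs of Oracles

The construction has to separate outputs above many strings at once. A gauge may grow far more slowly than the number of these strings, so the loss must not depend on that number. Furthermore, the functionals are partial, so the outputs available above different strings have different lengths. The following lemma deals with both points.

**Lemma 12.** *Let $I$ be a set of at most $N$ indices. For $i\in I$ let $b_i$ be a bit, let $q_i$ be a probability distribution on $\{0,1\}^{\ell_i}$ with all point masses at most $2^{-8}N^{-2}$, and let $F_i\subseteq\{0,1\}^{\ell_i}$ have at most $N$ elements. Then there are sets $V_i\subseteq\{0,1\}^{\ell_i}-F_i$ with $q_i(V_i)\ge1/4$ such that, whenever $b_i\ne b_j$, every member of $V_i$ is incomparable with every member of $V_j$.*

**Proof.** Extend each $q_i$ to Cantor space by fair coin tosses and put $\theta=1/(32N)$. Call a string $\tau$ heavy iff $q_j(\tau)>\theta$ for some $j$. There are at most $32N^2$ heavy strings of each length. Let $U_i$ consist of the strings of length $\ell_i$ which are neither heavy nor in $F_i$. Then $q_i(U_i)\ge1-33/256>3/4$.

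Let $B$ be the set of prefix-minimal members of $\bigcup_iU_i$, and colour the members of $B$ with independent fair bits. Let $V_i$ consist of those members of $U_i$ whose unique prefix in $B$ has colour $b_i$. The incomparability requirement holds for every colouring.

For $\beta\in B$ let $a_{i,\beta}$ be the $q_i$-mass of the members of $U_i$ which extend $\beta$. As $\beta$ is not heavy, $a_{i,\beta}\le\theta$. So $q_i(V_i)$ has expectation at least $3/8$ and variance $\frac14\sum_\beta a_{i,\beta}^2\le\theta/4$. By Chebyshev's inequality, the event $q_i(V_i)<1/4$ has probability at most $16\theta=1/(2N)$. Hence some colouring works for all $i$. ∎

Fix a recursive schedule which assigns an index $e$ to each even number $s$ and a triple $(e_0,e_1,n)$ with $n<s$ to each odd number $s$. Every index and every triple is to occur infinitely often. For a set or sufficiently long string $X$, let $e(s,X)=e$ in the even case and $e(s,X)=e_{X(n)}$ in the odd case.

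**Theorem 13.** *Let $h$ be an unbounded recursive gauge with $h(n)\le n+1$. There are a Borel probability measure $\mu$, numbers $m_0<m_1<\ldots$ with $m_s>s$ and, for odd $s$, sets $G_s\subseteq\{0,1\}^{m_{s+1}}$ with the following properties. The values $\mu(\rho)$ are rational, $K$ computes $\mu(\rho)$, $m_s$ and $G_s$, and:*

1. *$\max_{|\rho|=n}\mu(\rho)=o(h(n)2^{-n})$;*
2. *for $\rho\in G_s$, the string $\Gamma_{e(s,\rho)}(\rho)$ has length above $s$ and is a prefix of none of $R_0,\ldots,R_s$;*
3. *if $s$ has the triple $(e_0,e_1,n)$ and $\rho,\rho'\in G_s$ differ at $n$, then $\Gamma_{e(s,\rho)}(\rho)$ and $\Gamma_{e(s,\rho')}(\rho')$ are incomparable;*
4. *for odd $s$, the class*
$$\mathcal E_s=\{X:\ X{\upharpoonright}m_{s+1}\notin G_s\text{ and }\Gamma_{e(s,X)}(X)\text{ is infinite and nonrecursive}\}$$
*satisfies $\mu(\mathcal E_s)\le2^{-s}$.*

**Proof.** Put $w(n)=h(n)2^{-n}$, $\gamma_0=1$ and $\gamma_{s+1}=2^{-s}\gamma_s/4$.

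A probability measure $\kappa$ is *simple of depth $t$* iff it has rational values on the strings of length $t$ and $\kappa(\rho0)=\kappa(\rho1)$ whenever $|\rho|\ge t$. Such a measure is a finite object, and every larger number is also a depth for it. Say that $\kappa$ *$\delta$-spreads* $\Gamma_e$, with depth $t$ and length $\ell$, iff

- $|\Gamma_e(\rho)|\ge\ell$ for all $\rho$ of length $t$ with $\kappa(\rho)>0$, and
- the distribution of $\Gamma_e(\rho){\upharpoonright}\ell$, for $\rho$ of length $t$ drawn according to $\kappa$, has all point masses at most $\delta$.

*Construction.* Simple measures $\nu_0,\nu_1,\ldots$ are built with oracle $K$, starting from Lebesgue measure $\nu_0$. At stage $s$ choose $m_s$ larger than $s$, than the earlier $m_r$ and than the depth of $\nu_s$, and so large that
$$\nu_s(\rho)\le2^{-s}\gamma_s\,w(|\rho|)\quad\text{whenever }|\rho|\ge m_s.\tag{1}$$
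This is possible because $2^{|\rho|}\nu_s(\rho)$ is bounded and $h$ tends to infinity.

The *nodes* of stage $s$ are the strings $\sigma$ of length $m_s$ with $\nu_s(\sigma)>0$. A probability measure $\kappa$ is *admissible* for the node $\sigma$ iff it is concentrated on $[\sigma]$ and
$$\nu_s(\sigma)\,\kappa(\rho)\le\gamma_s\,w(|\rho|)\quad\text{for all }\rho\succeq\sigma.\tag{2}$$
If $\kappa$ is simple of depth $t\ge m_s$, it suffices to check (2) up to length $t$, since $w(n+1)\ge w(n)/2$. As $h$ is recursive, admissibility of simple measures is decidable.

Let $\delta_s=1/2$ for even $s$ and $\delta_s=2^{-2m_s-8}$ for odd $s$. Call the node $\sigma$ *active* iff some simple measure admissible for $\sigma$ $\delta_s$-spreads $\Gamma_{e(s,\sigma)}$, and *passive* otherwise. The oracle $K$ decides which case holds. For each active $\sigma$ find such a measure $\kappa_\sigma$, with depth $t_\sigma\ge m_s$, length $\ell_\sigma$ and output distribution $q_\sigma$.

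If $s$ is even, let $\kappa'_\sigma=\kappa_\sigma$.

If $s$ is odd with triple $(e_0,e_1,n)$, use $K$ to find the set $F_\sigma$ of strings of length $\ell_\sigma$ which are prefixes of one of $R_0,\ldots,R_s$. Apply Lemma 12 to the active nodes, with $N=2^{m_s}$ and $b_\sigma=\sigma(n)$, and find the sets $V_\sigma$ by exhaustive search. Let $\kappa'_\sigma$ be $\kappa_\sigma$ conditioned on the event that $\Gamma_{e(s,\sigma)}(X{\upharpoonright}t_\sigma)$ extends a member of $V_\sigma$.

In both cases $\kappa'_\sigma\le4\kappa_\sigma$. Let $\nu_{s+1}$ equal $\nu_s(\sigma)\kappa'_\sigma$ on $[\sigma]$ for each active $\sigma$, and let it equal $\nu_s$ elsewhere. As its depth take the maximum of $m_s$ and the $t_\sigma$. This ends stage $s$.

The measures $\nu_s$ and $\nu_{s+1}$ agree on strings of length at most $m_s$. So there is a probability measure $\mu$ with $\mu(\rho)=\nu_s(\rho)$ whenever $|\rho|\le m_s$. For odd $s$ let $G_s$ consist of the strings $\rho$ of length $m_{s+1}$ which extend an active node of stage $s$ and satisfy $\mu(\rho)>0$. All these objects are computed from $K$.

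*Items 1 to 3.* If $m_r\le|\rho|\le m_{r+1}$, then $\mu(\rho)=\nu_{r+1}(\rho)\le4\gamma_rw(|\rho|)$ by (1) and (2). Since the $\gamma_r$ decrease,
$$\mu(\rho)\le4\gamma_s\,w(|\rho|)\quad\text{whenever }|\rho|\ge m_s.\tag{3}$$
This proves item 1. If $\rho\in G_s$ extends the node $\sigma$, then $\Gamma_{e(s,\rho)}(\rho)$ extends a member of $V_\sigma$. Furthermore $\ell_\sigma>s$, because $2^{\ell_\sigma}\delta_s\ge1$. So items 2 and 3 follow from Lemma 12.

*Passive nodes.* Let $\sigma$ be passive at stage $s$. Then
$$\mu(\rho)\le2^{-s}\gamma_s\,w(|\rho|)\quad\text{for all }\rho\succeq\sigma.$$
For $|\rho|\le m_{s+1}$ this is (1), since stage $s$ changed nothing on $[\sigma]$. For longer $\rho$ it is (3) for $s+1$. As $\mu(\sigma)=\nu_s(\sigma)$, one obtains:

$(*)$ If $\sigma$ is passive at stage $s$ and $\mathcal Y\subseteq[\sigma]$ is Borel with $\mu(\mathcal Y)>2^{-s}\mu(\sigma)$, then $\mu$ conditioned on $\mathcal Y$ is admissible for $\sigma$.

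This conditional measure need not be simple. However, in both uses below, the requirements on its values at a fixed length $t$ form a finite system of linear equations and non-strict inequalities with rational coefficients. A real solution then implies a rational one, which defines a simple admissible measure of depth $t$.

*Outputs of positive probability are recursive.* Let $L$ be an infinite sequence such that $\mathcal Y=\{X:\Gamma_e(X)=L\}$ has positive measure. By Lévy's zero-one law, the relative measure of $\mathcal Y$ in $[X{\upharpoonright}m]$ tends to 1 for almost every $X\in\mathcal Y$. So there are an even stage $s\ge2$ with index $e$ and a node $\sigma$ of that stage with $\mu(\mathcal Y\cap[\sigma])>\mu(\sigma)/2$. This node is passive, since above an active node the output $L{\upharpoonright}\ell_\sigma$ has conditional probability at most $1/2$.

Call a string $\tau$ *forced* iff there is a simple measure $\kappa$, admissible for $\sigma$ and of some depth $t$, such that $\tau\preceq\Gamma_e(\rho)$ for all $\rho$ of length $t$ with $\kappa(\rho)>0$. The forced strings form an r.e. set, since only finitely many parameters of the construction enter the definition.

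Every $L{\upharpoonright}\ell$ is forced. To see this, apply $(*)$ to $\{X\in\mathcal Y\cap[\sigma]:|\Gamma_e(X{\upharpoonright}t)|\ge\ell\}$ for sufficiently large $t$. On the other hand, no two distinct strings of equal length are forced. The average of their witnesses would be admissible and would $1/2$-spread $\Gamma_e$, making $\sigma$ active. So the forced strings are exactly the prefixes of $L$, and $L$ is recursive.

*Item 4.* Let $s$ be odd. Up to a null class, $\mathcal E_s$ lies above the passive nodes of stage $s$. Suppose that for such a node $\sigma$ the class $\mathcal Y=\mathcal E_s\cap[\sigma]$ has measure above $2^{-s}\mu(\sigma)$, and let $e=e(s,\sigma)$.

On $\mathcal Y$ the values of $\Gamma_e$ are infinite and nonrecursive, so each value has probability 0. By König's Lemma there is an $\ell$ such that
$$\mu\{X\in\mathcal Y:\tau\preceq\Gamma_e(X)\}\le\delta_s\,2^{-s}\mu(\sigma)\quad\text{for all }\tau\text{ of length }\ell.$$
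Choose $t\ge m_s$ so large that $\mathcal Y'=\{X\in\mathcal Y:|\Gamma_e(X{\upharpoonright}t)|\ge\ell\}$ still has measure above $2^{-s}\mu(\sigma)$. By $(*)$, the measure $\mu$ conditioned on $\mathcal Y'$ is admissible. It is concentrated on strings of length $t$ whose output has length at least $\ell$, and it gives each output prefix of length $\ell$ probability at most $\delta_s$. A rational solution of these requirements makes $\sigma$ active, a contradiction. Summing over the passive nodes gives $\mu(\mathcal E_s)\le2^{-s}$. ∎

## 5 The A-Recursive Sets and Noetherian Matroids

In the next two theorems, $h$, $\mu$, $m_s$, $G_s$ and $\mathcal E_s$ are as in Theorem 13, and the items cited are those of that theorem.

**Theorem 14.** *There is one family which is isolating for $\mu$-almost every $A$. Hence one recursive learner partially learns all $A$-recursive sets for $\mu$-almost every $A$.*

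**Proof.** For numbers $e,c$ let
$$\mathcal X_{e,c}=\{X:\ X{\upharpoonright}m_{s+1}\in G_s\text{ for every odd }s\ge c\text{ with }e(s,X)=e\}.$$
This is the class of branches of a tree $B_{e,c}$ which is $K$-recursive uniformly in $e,c$. The triple $(e,e,0)$ occurs infinitely often. So by item 2, $\Gamma_e(X)$ is infinite and nonrecursive for every $X\in\mathcal X_{e,c}$.

Put $\tau$ into $Q_{e,c}$ iff some $\rho\in B_{e,c}$ of the same length satisfies $\Gamma_e(\rho)\preceq\tau$. The $Q_{e,c}$ are uniformly $K$-recursive trees. By König's Lemma, the branches of $Q_{e,c}$ are exactly the sets $\Gamma_e(X)$ with $X\in\mathcal X_{e,c}$.

The family consists of two kinds of trees:

- each $Q_{e,c}$, with an index which enumerates $\{x:\Gamma_e(A)(x)=1\}$ from any oracle $A$;
- for each $j$ the tree of prefixes of $R_j$, with an index which ignores the oracle and enumerates $\{x:R_j(x)=1\}$.

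The trees of the second kind cover the recursive sets and carry correct indices.

By item 4 and the Borel–Cantelli Lemma, almost every $A$ lies in only finitely many $\mathcal E_s$. Fix such an $A$, and a number $c'$ with $A\notin\mathcal E_s$ for all odd $s\ge c'$. Whenever $\Gamma_i(A)$ is infinite and nonrecursive, one has $A\in\mathcal X_{i,c'}$, so $\Gamma_i(A)$ is a branch of $Q_{i,c'}$. Thus the family covers all $A$-recursive sets.

Finally, let $L=\Gamma_i(A)$ be a branch of some $Q_{e,c}$, say $L=\Gamma_e(X)$ with $X\in\mathcal X_{e,c}$. Then $L$ is nonrecursive, so $A\in\mathcal X_{i,c'}$. Suppose that $X(n)\ne A(n)$ for some $n$. Take an odd $s\ge\max\{c,c'\}$ whose triple $(e_0,e_1,n)$ satisfies $e_{X(n)}=e$ and $e_{A(n)}=i$. Both $X{\upharpoonright}m_{s+1}$ and $A{\upharpoonright}m_{s+1}$ are in $G_s$, so item 3 gives two incomparable prefixes of $L$. This is impossible. Hence $X=A$ and $L=\Gamma_e(A)$, so the index attached to $Q_{e,c}$ is correct. Theorem 7 now provides the learner. ∎

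**Theorem 15.** *The family of Theorem 14 is bounded for $\mu$-almost every $A$. Hence $\mu$-almost every $A$ belongs to $\mathcal C$.*

**Proof.** First, $K$ computes the real $\mu(\mathcal U)$ uniformly from an index of an effectively open class $\mathcal U$. To see this, find $e$ such that $\Gamma_e(X)=X$ for $X\in\mathcal U$ and $\Gamma_e(X)$ is the empty string otherwise. Let $s$ have the triple $(e,e,0)$. By item 2, every set with a prefix in $G_s$ is in $\mathcal U$. Every other member of $\mathcal U$ is recursive or in $\mathcal E_s$. The recursive sets form a $\mu$-null class, by item 1 and $h(n)\le n+1$. So $\sum_{\rho\in G_s}\mu(\rho)$ approximates $\mu(\mathcal U)$ within $2^{-s}$, and $s$ can be taken arbitrarily large.

For a $K$-recursive tree $S$, let $p(e,S)$ be the measure of the class of all $X$ such that $\Gamma_e(X)$ is a branch of $S$. This is the decreasing limit, over $\ell$, of the measures of the effectively open classes
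$$\{X:\Gamma_e(X)\text{ extends a string of length }\ell\text{ in }S\}.$$
By the first paragraph, $K'$ computes $p(e,S)$ uniformly in $e$ and an index of $S$.

Let $S_0,S_1,\ldots$ be the trees of the family. By Theorem 14, $p(e,S_0\cup\ldots\cup S_k)$ tends to $p(e,\{0,1\}^*)$ as $k$ grows. So $K'$ can find a number $b(e)$ with
$$p(e,\{0,1\}^*)-p(e,S_0\cup\ldots\cup S_{b(e)})<2^{-e}.$$
By the Borel–Cantelli Lemma, for almost every $A$ the bound $b(e)$ is valid for all but finitely many $e$. If the family is also isolating for $A$, then adding a suitable constant to $b$ makes the bound valid for all $e$. Theorem 8 now gives $A\in\mathcal C$. ∎

These results combine to the following dichotomy.

**Theorem 16.** *Let $h$ be a recursive gauge and let $\mathcal S$ be any of $\mathcal P\cap\mathcal C$, $\mathcal P$, $\mathcal C$ and $\mathcal N$.*

1. *If $h$ is bounded then $\mathcal H_h(\mathcal S)=0$.*
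2. *If $h$ is unbounded then $\mathcal S$ is not a countable union of classes of finite $\mathcal H_h$-measure.*

*In particular, each of the four classes is Lebesgue null and has Hausdorff dimension 1.*

**Proof.** The first part follows from Theorem 9. For the second, apply Theorem 13 to the gauge $\min\{h(n),n+1\}$. By item 1 of that theorem, every class of finite $\mathcal H_h$-measure is $\mu$-null. By Theorems 14 and 15, $\mu$-almost every set belongs to $\mathcal P\cap\mathcal C\subseteq\mathcal S$. The statement on dimension is the case $h(n)=n+1$. ∎

There is also a version for single oracles. Let $H^Z$ denote prefix-free Kolmogorov complexity relative to $Z$.

**Corollary 17.** *For every set $Z$ and every recursive, nondecreasing and unbounded $g:\mathbb N\to\mathbb N$ there is an $A\in\mathcal P\cap\mathcal C$ with $H^Z(A{\upharpoonright}n)\ge n-g(n)$ for almost all $n$. For $Z=K$ and constant $g$ there is no such $A$ in $\mathcal P$.*

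**Proof.** Take the measure $\mu$ for the gauge $\min\{2^{g(n)},n+1\}$. Every sufficiently long $\rho$ with $H^Z(\rho)<|\rho|-g(|\rho|)$ satisfies $\mu(\rho)\le2^{-H^Z(\rho)}$. By Kraft's inequality and the Borel–Cantelli Lemma, $\mu$-almost every set has only finitely many such prefixes, and $\mu$-almost every set is in $\mathcal P\cap\mathcal C$.

For $Z=K$ and constant $g$, the inequality makes $A$ Martin-Löf random relative to $K$, by the Levin–Schnorr Theorem. Theorem 10 excludes this. ∎

Theorem 16 settles all recursive gauges, and Theorem 10 shows that its conclusion for $\mathcal P$ fails for some unbounded $K'$-recursive gauge. Whether $\mathcal H_h(\mathcal P)>0$ for every unbounded $K$-recursive gauge is not decided here. The proof of Theorem 13 uses the recursiveness of $h$ both to recognise the active nodes with oracle $K$ and to enumerate the forced strings.
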